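# Linear Optimization with Two Variables per Inequality in Less than $N^{3/2}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The redundant Klee-Minty cubes have $N$ inequalities with at most two variables each, and their central paths turn almost $\sqrt N$ times. Interior point methods solve problems of this shape, and their duals, the generalized flow problems, in about $N^{3/2}$ operations. We lower this exponent. If the variables and the data are bounded in terms of $U$, our randomized algorithm reaches additive error $\varepsilon$ in the objective and the constraints within $N^{3/2-\gamma}\ln^{O(1)}(NU/\varepsilon)$ arithmetic operations, where $\gamma=1/4000$. This follows from a result on monotone linear complementarity problems with a centered starting point. If the matrices describing their Newton steps keep a small norm when all entries are replaced by their absolute values, then about $N^{1/2-\gamma}$ linear systems, with nearly linear work for each, suffice to halve the gap. The same saving holds for box-constrained complementarity problems with nonsymmetric, row and column diagonally dominant Z-matrices.

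**Key words:** Linear programming, interior point methods, two variables per inequality, generalized flows, linear complementarity, localization.

## 1 Introduction

Since the work of Renegar [15], path-following *interior point methods (IPMs)* have been known to halve the duality gap of a problem with $N$ inequalities in $O(\sqrt N)$ Newton steps. Kojima, Mizuno and Yoshise [12] proved the same bound for monotone linear complementarity problems. Nematollahi and Terlaky [14] constructed redundant Klee-Minty cubes whose central paths make $\Omega(\sqrt{N/\ln N})$ sharp turns. A method that pays for a Newton step at every turn therefore cannot do much better.

Each inequality in [14] involves at most two variables. The duals of such problems are the *generalized flow* problems, in which flow is multiplied by a gain factor along each arc. Daitch and Spielman [7] showed that their Newton systems can be solved in nearly linear time, which gives about $N^{3/2}$ operations in total. With $n$ variables, and ignoring logarithmic factors, this was improved to $N\sqrt n$ by the method of Lee and Sidford [13], and to $N+n^{3/2}$ by Jiang, Kapralov, Li and Sidford [11]. The three bounds coincide when $N=O(n)$.

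For ordinary flows, Gao, Liu and Peng [8] broke the exponent $3/2$ by using dynamic graph data structures to predict many short steps, and almost linear time was later reached in [5]. For quadratic problems with symmetric M-matrices, Vladu [18] reduced the number of iterations to about $N^{1/3}$. To our knowledge, no exponent below $3/2$ was known for solving sparse generalized flow problems to high accuracy.

In this paper we obtain such an exponent, without dynamic graph data structures. We freeze the scaling and replace about $m$ short steps by one nonlinear equation involving a fixed matrix $M$. We solve this equation approximately by a cutting plane method. Each cut is computed from a sparse model of $M$ and checked with one linear system. A successful cut does the work of many short steps, while a failed cut improves the model. Failures are rare if $M$ is *localized*, a property that Schild, Rao and Srivastava [16] discovered for electrical flows. We extend their elimination argument to arbitrary coefficients.

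Several other ingredients are borrowed. The equation uses the smoothing function of Chen and Harker [4]. The cuts are combined by entropy minimization, as in totally corrective boosting [19]. The model is initialized by CountSketch [3] and corrected by online learning, as in the quasi-Newton method of [10]. A combination of mirror descent and sketching is also used in [17], for dense linear optimization.

Section 2 sets up the notation and states the results. Section 3 contains the proofs.

## 2 Notations and the Main Results

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean or spectral norm. Products, absolute values and scalar functions of vectors are taken entrywise, and $|M|$ is the matrix with entries $|M_{ij}|$. Running times count operations on real numbers. We put $\gamma=1/4000$ and assume that $N$ exceeds a suitable absolute constant; smaller problems can be padded with dummy coordinates.

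An $N$-dimensional subspace $\mathcal L\subset\mathbb R^N\times\mathbb R^N$ is *monotone* if $\Delta x^T\Delta s\ge0$ for all $(\Delta x,\Delta s)\in\mathcal L$. Given $(x^0,s^0)>0$, we call the positive points of $(x^0,s^0)+\mathcal L$ *feasible*, and we seek one with a small gap $x^Ts$. Linear optimization is the case $\mathcal L=W\times W^\perp$.

For every positive diagonal matrix $D$ and every $f\in\mathbb R^N$, the Newton system

$$D^{-1}\Delta x+D\Delta s=f,\qquad(\Delta x,\Delta s)\in\mathcal L \tag{1}$$

has a unique solution. Define $M_D$ by $M_Df=D^{-1}\Delta x-D\Delta s$. Since $\|f\|^2-\|M_Df\|^2=4\Delta x^T\Delta s$, we have $\|M_D\|\le1$. We call $\mathcal L$ *$\Lambda$-localized* if

$$\big\|\,|M_D|\,\big\|\le\Lambda\quad\text{for every }D.$$

A *solve* is either of the following operations:

- finding an element of $\mathcal L$ that satisfies (1) with residual at most $N^{-5}\|f\|$;
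- finding $M_D^Tf$ with error at most $N^{-5}\|f\|$.

In linear optimization $M_D$ is symmetric, so the first operation suffices. The notation $\tilde O$ hides powers of $\ln(N\ln\frac1\varepsilon)$, where $0<\varepsilon<\frac12$.

**Proposition 2.1.** *Let $\mathcal L$ be monotone and $N^\gamma$-localized, and suppose that $\|\sqrt{x^0s^0/\mu^0}-e\|\le\frac12$ for a given $\mu^0>0$. With probability at least $1-1/N$, a randomized algorithm finds a feasible point with $x^Ts\le\varepsilon N\mu^0$. It uses $\tilde O(N^{1/2-\gamma}\ln\frac1\varepsilon)$ solves and $\tilde O(N^{3/2-\gamma}\ln\frac1\varepsilon)$ further operations.*

The next proposition verifies localization for all problems with two variables per inequality. For weighted incidence matrices of graphs it is the theorem of [16].

**Proposition 2.2.** *Let $B$ have $n$ columns and at most two nonzero entries in each row. The orthogonal projection $Q$ onto its range satisfies $\big\|\,|Q|\,\big\|\le3(1+\ln 2n)^2$.*

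Let $A\in\mathbb R^{N\times n}$ have at most two nonzero entries in each row and no zero column. Consider the dual pair

$$\min_{0\le x\le u}\ c^Tx+K\|A^Tx-b\|_1,\qquad\qquad\max_{\|y\|_\infty\le K}\ b^Ty-u^T(Ay-c)_+. \tag{2}$$

Let $U\ge2$ bound the absolute values of the entries of $A$, $b$ and $c$, and let $K$ and all $u_i$ lie in $[1/U,U]$.

**Proposition 2.3.** *With high probability, solutions of the two problems in (2) whose values differ by at most $\varepsilon$ can be found in $N^{3/2-\gamma}\ln^{O(1)}(NU/\varepsilon)$ operations.*

**Corollary 2.4.** *The same bound holds for each of the following tasks, provided the problem is feasible. Here $\mathrm{opt}$ denotes its optimal value.*

1. *For the generalized minimum cost flow problem $\min\{c^Tx: A^Tx=b,\ 0\le x\le u\}$, find $0\le x\le u$ with $\|A^Tx-b\|_1\le\varepsilon$ and $c^Tx\le\mathrm{opt}+\varepsilon$.*
2. *For $\max\{b^Ty: Ay\le c,\ \|y\|_\infty\le K\}$, find $y$ with $\|y\|_\infty\le K$, $\|(Ay-c)_+\|_1\le\varepsilon$ and $b^Ty\ge\mathrm{opt}-\varepsilon$.*

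*Proof.* Apply Proposition 2.3 with $K=1+|c|^Tu/\varepsilon$ in the first case, and with $u=(1+2K\|b\|_1/\varepsilon)e$ in the second. □

Our second application concerns Z-matrices, that is, matrices with nonpositive off-diagonal entries. It includes obstacle problems for nonreversible Markov chains, once the rows are weighted by a stationary distribution.

**Proposition 2.5.** *Let $L\in\mathbb R^{N\times N}$ be a Z-matrix with $Le\ge0$, $L^Te\ge0$ and at most $\nu$ nonzero entries, where $\nu\ge N$. Let the entries of $L$ and of $q\in\mathbb R^N$ be at most $U$ in absolute value, and let $u_i\in[1/U,U]$. With high probability, a point $0\le x\le u$ with*

$$\max_{0\le\xi\le u}(Lx+q)^T(x-\xi)\le\varepsilon$$

*can be found in $\nu N^{1/2-\gamma}\ln^{O(1)}(NU/\varepsilon)$ operations.*

**Remark 2.6.** There is no conflict with [14]. Our iterates stay in a neighborhood of the central path whose radius is a small power of $N$, so one step may pass many turns.

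**Remark 2.7.** The results do not cover general linear optimization, where $\big\|\,|M_D|\,\big\|$ can be as large as $\sqrt N$. They are asymptotic, and $\gamma$ has not been optimized.

## 3 Proofs of Propositions 2.1, 2.2, 2.3, and 2.5

### 3.1 Preliminary Lemmas and the Main Theorem

Let $G$ be an integer larger than a suitable absolute constant, and put

$$m=G^{31},\qquad\tau=G^{-15},\qquad\rho=300m^2,\qquad\delta=\frac{m^2}{1000}.$$

Assume that $m\le\sqrt N$ and that $\mathcal L$ is $G$-localized. Fix a feasible point $(x,s)$ and a number $\mu>0$ such that $v=\sqrt{xs/\mu}$ satisfies

$$v\ge\tfrac12e,\qquad\|v-e\|\le m. \tag{3}$$

Our goal is to reduce $\|v-e\|$ to $m/4$ with about $m/G$ solves. All of them use $D=\operatorname{diag}\sqrt{x/s}$, and we write $M=M_D$. In the scaled variables $D^{-1}x/\sqrt\mu$ and $Ds/\sqrt\mu$, the current point is $(v,v)$.

Let $\mathcal B=\{y:\|y\|_1\le\rho\}$ and $\sigma(t)=\sqrt{t^2+4}-2$. The function $\sigma$ is convex and 1-Lipschitz, and $0\le\sigma(t)\le|t|$. A *trial pair* $(y,z)$ is a convex combination of pairs $(y^j,\sigma(y^j))$ with $y^j\in\mathcal B$. With each trial pair we associate

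$$f=2(e-v)+z,\qquad R=y-Mf,\qquad J=z+\tfrac14(z^2-y^2),\qquad g=y^TR+2e^TJ,$$

and its *cut*, the affine function $\ell(w)=R^Tw-g$. Since $z\ge\sigma(y)$, we have $J\ge0$. Expanding $\|Mf\|^2=\|y-R\|^2$ and $\|f\|^2$ gives

$$g=\tfrac12\|R\|^2+\tfrac12\left(\|f\|^2-\|Mf\|^2\right)+2v^Tz-2\|e-v\|^2. \tag{4}$$

As $\|M\|\le1$, this is convex in $(y,z)$. Hence *the cut of a convex combination of trial pairs is at least the same combination of their cuts.*

If $z=\sigma(y)$, then $J=0$ and

$$\ell(w)=F(y)^T(w-y),\qquad\text{where }F(y)=y-M\big(2(e-v)+\sigma(y)\big). \tag{5}$$

We call a trial pair *good* if $\ell\ge-10\delta$ on $\mathcal B$.

**Lemma 3.1.** *From a good trial pair, one solve produces a feasible point whose vector $v^+$, for the same $\mu$, satisfies $v^+\ge\frac12e$ and $\|v^+-e\|\le m/4$.*

*Proof.* Goodness means that $g+\rho\|R\|_\infty\le0.01m^2$. Since $|y^TR|\le\rho\|R\|_\infty$, we get $e^TJ\le0.005m^2$. By (4),

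$$\tfrac12\|R\|^2+2v^Tz+\rho\|R\|_\infty\le2.01m^2.$$

Thus $\|R\|_\infty\le0.01$, $\|R\|\le2.01m$, $v^Tz\le1.01m^2$ and $e^Tz\le2.01m^2$.

Suppose first that (1) is solved exactly for $f$. In the scaled variables, the full step leads to $(\hat x-R/2,\ \hat s+R/2)$, where

$$\hat x=e+\frac{z+y}2,\qquad\hat s=e+\frac{z-y}2.$$

These vectors are positive, and $\hat x\hat s=e+J$. We take the fraction $1-\theta$ of the step, with $\theta=0.01$. Since $\theta v\ge|R|/2$, the new point is at least $(1-\theta)(\hat x,\hat s)$. So it is positive and $v^+\ge0.99e$.

Put $\bar v=(1-\theta)e+\theta v$. Multiplying out gives

$$(v^+)^2-\bar v^2=(1-\theta)^2\left(J+\tfrac12yR-\tfrac14R^2\right)+\theta(1-\theta)vz.$$

From $J\ge0$ we get $|y|\le z+2\sqrt z$. The right-hand side is therefore at most $\alpha+\beta$ in absolute value, where

$$\alpha=J+\tfrac12z|R|+\theta vz,\qquad\beta=\sqrt z\,|R|+\tfrac14R^2.$$

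The bounds above give $e^T\alpha\le0.026m^2$ and $\|\beta\|\le0.02m$.

The function $\omega(t)=\min\{\sqrt t,\,t/\bar v_i\}$ is increasing and subadditive, and $|v_i^+-\bar v_i|\le\omega(|(v_i^+)^2-\bar v_i^2|)$. Hence $|v^+-\bar v|\le\sqrt\alpha+\beta/0.99$, and

$$\|v^+-e\|\le(0.01+0.162+0.021)m<0.2m.$$

The scaled coordinates of the new point are $O(m^2)$, and hence also $\Omega(m^{-2})$. By monotonicity, an inexact solve moves this point by at most $N^{-5}\|f\|\le m^{-5}$. This preserves positivity and changes $v^+$ by $O(m^{-3})$ in norm. □

The next lemma finds the large entries of $M$. It is a standard use of CountSketch [3], and it is the only random part of the method.

**Lemma 3.2.** *With probability at least $1-p$, one can find a matrix $\tilde M$ with at most $8\tau^{-2}$ nonzero entries per column such that $E=M-\tilde M$ satisfies*

$$|E_{ij}|\le\min\{\tau,|M_{ij}|\}\quad\text{for all }i,j.$$

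*This takes $\tau^{-2}\ln^{O(1)}(N/p)$ solves and $N\tau^{-2}\ln^{O(1)}(N/p)$ operations.*

*Proof.* Independently give each index a random sign and a random bucket out of $b=\Theta(\tau^{-2}\ln N)$. For every bucket, apply $M$ to its signed indicator vector. For every binary digit, also apply $M$ to the restriction of that vector to the indices in which this digit is one.

Fix $i$ and $j$, and consider the $O(\ln N)$ products for the bucket of $j$. In coordinate $i$ of each product, the indices other than $j$ contribute a term of mean zero and variance at most $1/b$. By Chebyshev's inequality, with probability at least $0.9$ all these terms, including the errors of the solves, are at most $\tau/8$ in absolute value. In that event the first product gives $M_{ij}$ within $\tau/8$. If also $|M_{ij}|\ge\tau/2$, then comparing the absolute values of the other products with $\tau/4$ reveals the digits of $j$.

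Repeat this $O(\ln(N/p))$ times. With probability at least $1-p$, the event holds in a majority of the repetitions for every pair $i,j$. Each row, bucket and repetition yields at most one candidate entry. Estimate each candidate by the median over the repetitions, and keep the estimate if its absolute value is at least $\tau/2$.

A kept entry has $|M_{ij}|\ge3\tau/8$ and error at most $\tau/8$. Every other entry has $|M_{ij}|<\tau$. The sparsity bound follows because the columns of $M$ have norm at most one. □

From now on we assume that $\tilde M$ has these properties.

Whenever we compute $R$, $F(y)$, or a row or column of $M$ by a solve, we *round* the result by deleting all entries smaller than $m^{-5}$ in absolute value. These vectors have norm $O(m^2)$. A rounded vector thus has at most $m^{15}$ nonzero entries, and entrywise error at most $2m^{-5}$. In particular, the rounded cut $\tilde\ell(w)=\tilde R^T(w-y)-2e^TJ$ is within $1$ of $\ell$ on $\mathcal B$.

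We measure progress by the entropy function

$$\Psi(y)=\sum_i\big((1+|y_i|)\ln(1+|y_i|)-|y_i|\big).$$

On $\mathcal B$ it lies between $0$ and $\Psi_0=\rho\ln(1+\rho)$. Its second derivatives are $1/(1+|y_i|)$, so its Bregman distance $V(w,y)=\Psi(w)-\Psi(y)-\nabla\Psi(y)^T(w-y)$ satisfies

$$V(w,y)\ge\sum_i\frac{(w_i-y_i)^2}{2(1+\max\{|w_i|,|y_i|\})}. \tag{6}$$

**The centering procedure.** Start with an empty index set $H$ and the $N\times N$ matrix $Z=0$. Stage $t=0,1,\dots$ begins with $t$ stored trial pairs and their rounded cuts $\tilde\ell_1,\dots,\tilde\ell_t$.

1. Let $y_t$ be the minimizer over $\mathcal B$ of
$$\Phi_t(y)=\Psi(y)+\frac{2\Psi_0}\delta\max\{0,\ \tilde\ell_1(y)+7\delta,\ \dots,\ \tilde\ell_t(y)+7\delta\}.$$
Compute $\bar y\in\mathcal B$ with $\|\bar y-y_t\|_1\le1/\rho$ and $\Phi_t(\bar y)\le\Phi_t(y_t)+1$. If $\Phi_t(\bar y)\ge\frac32\Psi_0$, stop.

2. Add to $H$ all indices $i$ with $|\bar y_i|\ge Gm$. Compute the rounded row and column of $M$ for each new index, and the rounded value $\tilde F$ of $F(\bar y)$. Put
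$$\mathcal K=\{w\in\mathcal B:V(w,\bar y)\le2Gm\}.$$

3. Let $\hat M$ have the computed entries in the rows and columns of $H$, and the entries of $\tilde M+Z$ elsewhere. Define the model
$$\hat F(y)=\tilde F+y-\bar y-\hat M\big(\sigma(y)-\sigma(\bar y)\big).$$
Without any solve, find $y^1,\dots,y^k\in\mathcal K$ such that
$$\frac1k\sum_{j=1}^k\hat F(y^j)^T(w-y^j)\ge-\delta\quad\text{for all }w\in\mathcal K. \tag{7}$$

4. With one solve, compute the rounded cut $\tilde\ell$ of the average of the pairs $(y^j,\sigma(y^j))$. Find $w\in\mathcal K$ that minimizes $\tilde\ell$ over $\mathcal K$ within an error of $1$. If $\tilde\ell(w)\ge-5\delta$, store the pair and its cut and begin the next stage.

5. Otherwise the pair is *rejected*. Let $p^j$ and $q^j$ be the vectors $w-y^j$ and $\sigma(y^j)-\sigma(\bar y)$ with their coordinates in $H$ set to zero. Put
$$Y=\frac1k\sum_{j=1}^kp^j(q^j)^T,\qquad Z\leftarrow Z+\frac{2\delta}{(72G^2m^2)^2}\,Y,$$
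and return to Step 3.

Lemma 3.5 explains how to carry out Step 3. We first bound the number of stages and the number of coordinates that ever become large. A stage is *regular* if it does not stop in Step 1.

**Lemma 3.3.** *There are $O(mG^{-1}\ln m)$ regular stages. For every $a\ge10$, only $O(m^2a^{-1}\ln^3m)$ indices satisfy $|\bar y_i|\ge a$ in some regular stage. When the procedure stops, some convex combination of the stored cuts is at least $-7\delta$ on $\mathcal B$.*

*Proof.* Write $\varphi_t=\Phi_t(y_t)$. The functions $\Phi_t$ increase with $t$, and each $\Phi_t-\Psi$ is convex. The optimality of $y_r$ therefore gives

$$\varphi_t\ge\Phi_r(y_t)\ge\varphi_r+V(y_t,y_r)\quad\text{for }r\le t. \tag{8}$$

The cut stored in stage $t$ is at least $-6\delta$ on the set $\mathcal K$ of that stage. Hence $\Phi_{t+1}\ge2\Psi_0$ on $\mathcal K$. If stage $t+1$ is regular, it follows that $y_{t+1}\notin\mathcal K$, so $V(y_{t+1},\bar y)>2Gm$.

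On $\mathcal B$, the partial derivatives of $V$ in its second argument are at most $2\rho$ in absolute value. Thus $V(y_{t+1},y_t)\ge Gm$, and (8) yields $\varphi_{t+1}\ge\varphi_t+Gm$. Regular stages have $\varphi_t<\frac32\Psi_0$, which proves the first claim.

For the second claim we use the dyadic argument of Rademacher and Menshov. Put $\chi_t=\sqrt{e+|y_t|}$, so that $\chi_0=e$. By (6) and (8),

$$\|\chi_t-\chi_r\|^2\le2(\varphi_t-\varphi_r).$$

Consider the dyadic intervals within the range of regular stages. They have $d=O(\ln m)$ different lengths. For each length, the squared norms of the increments of $\chi$ sum to at most $3\Psi_0$. Every interval $[0,t]$ splits into at most $d$ dyadic intervals, so the Cauchy-Schwarz inequality gives

$$\sum_i\max_t(\chi_{t,i}-1)^2\le3d^2\Psi_0=O(m^2\ln^3m).$$

Each index counted in the second claim contributes $\Omega(a)$ to this sum.

Finally, when the procedure stops we have $\varphi_t>\Psi_0$. Hence $\max_r\tilde\ell_r(w)>-7\delta$ for all $w\in\mathcal B$, and the minimax theorem proves the last claim. □

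Localization is used in the next lemma. It implies that the entries missed by $\tilde M$ have small Frobenius norm on the coordinates that matter.

**Lemma 3.4.** *There are $O(m/G)$ rejections in total, and $\|Z\|_F\le\sqrt m$ throughout.*

*Proof.* Consider any finite initial part of the run. Let $a=mG^{-6}$, and let $T$ contain the indices with $|\bar y_i|\ge a$ in one of its regular stages. Then $H\subseteq T$, and $|T|\le mG^7$ by Lemma 3.3.

Enlarge $T$ to $T'$ by adding every index $i$ with $\sum_{j\in T}|M_{ij}|\ge1$ or $\sum_{j\in T}|M_{ji}|\ge1$. Localization gives $|T'|\le3G^2|T|$. Let $E^*$ agree with $E$ on $T'\times T'$ and vanish elsewhere. Using localization again,

$$\|E^*\|_F^2\le\tau\sum_{i,j\in T'}|M_{ij}|\le\tau G|T'|\le3mG^{-5}. \tag{9}$$

We show that each rejection moves $Z$ toward $E^*$.

First we describe the vectors $p^j$ and $q^j$. For $y\in\mathcal K$ and $\Delta=y-\bar y$, inequality (6) gives

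$$\sum_i\frac{\Delta_i^2}{1+|\bar y_i|+|\Delta_i|}\le4Gm.$$

Outside $H$ we have $1+|\bar y_i|\le2Gm$. This implies first that $|\Delta_i|\le6Gm$ there, and then that $\sum_{i\notin H}\Delta_i^2\le32G^2m^2$.

Outside $T$ we have $1+|\bar y_i|\le2a$. There the entries with $|\Delta_i|>a$ have $\ell_1$-norm at most $12Gm$, and the remaining entries have squared norm at most $12aGm$.

The vector $q^j$ is dominated entrywise by one such $\Delta$, and $p^j$ is the difference of two of them outside $H$. Hence $\|Y\|_F\le72G^2m^2$. Moreover, each of $p^j$ and $q^j$ is a sum of three parts:

- a part supported on $T$, of norm $O(Gm)$;
- a part of $\ell_1$-norm $O(Gm)$;
- a part of norm $O(mG^{-5/2})$.

The matrix $E-E^*$ vanishes on $T\times T$. Its entries are at most $\tau$ in absolute value, and its norm is at most $G$. By the choice of $T'$, each of its rows and columns has norm at most $\sqrt\tau$ when restricted to $T$. Expanding $(p^j)^T(E-E^*)q^j$ into the three parts, we obtain

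$$|\langle E-E^*,Y\rangle|=O\big(\sqrt\tau\,G^2m^2+G\cdot Gm\cdot mG^{-5/2}\big)\le\delta. \tag{10}$$

Now suppose that a pair is rejected, so that $\ell(w)<-5\delta+1$. By (5) and the convexity of $g$, we have $\ell(w)\ge\frac1k\sum_jF(y^j)^T(w-y^j)$. Together with (7), this gives

$$\frac1k\sum_j\big(\hat F(y^j)-F(y^j)\big)^T(w-y^j)\ge4\delta-1.$$

Here

$$\hat F(y)-F(y)=\tilde F-F(\bar y)+(M-\hat M)\big(\sigma(y)-\sigma(\bar y)\big).$$

The term $\tilde F-F(\bar y)$ contributes at most $1$. The rows and columns of $H$ contribute at most $2m^{-5}(2\rho)^2\le1$. Therefore $\langle E-Z,Y\rangle\ge3\delta$, and (10) yields $\langle E^*-Z,Y\rangle\ge2\delta$.

The update in Step 5 thus decreases $\|E^*-Z\|_F^2$ by at least

$$\frac{4\delta^2}{(72G^2m^2)^2}=\Omega(G^{-4}).$$

By (9) this can happen only $O(m/G)$ times. Since $\|E^*-Z\|_F$ never increases, we also have $\|Z\|_F\le2\|E^*\|_F\le\sqrt m$. □

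It remains to check that the computations between solves do not depend polynomially on $N$.

**Lemma 3.5.** *The procedure can be carried out, and a good trial pair found, with $O(N)$ operations per solve and $O(m^{110})$ further operations on sparse vectors and matrices.*

*Proof.* By Lemmas 3.3 and 3.4, the number of stages, the number of executions of Step 3, and $|H|$ are all at most $m$. We use the ellipsoid method [2] for the auxiliary convex problems. In dimension $d$ it finds a feasible point with objective error $m^{-O(1)}$ in $O(d^2\ln m)$ iterations, because our feasible sets have inner and outer radii $m^{\pm O(1)}$ and our objectives are bounded by $m^{O(1)}$. For strongly convex objectives this also gives any required distance $m^{-O(1)}$ to the minimizer.

The minimizer in Step 1 vanishes outside the supports of the stored cuts. So that problem has at most $m^{16}$ variables, and it is strongly convex by (6). In Step 4, only the supports of $\bar y$ and $\tilde R$ are needed.

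For Step 3, note that $\big\|\,|\tilde M|\,\big\|\le2G$ and $\|Z\|_F\le\sqrt m$, while the computed rows and columns have total Frobenius norm $O(\sqrt m)$. Hence $\|\hat F\|\le m^3$ on $\mathcal B$.

We apply online gradient descent [20] for $k=m^7$ steps, with step size $\eta=m^{-9/2}$ and $y^1=\bar y$. Let $F^j$ be $\hat F(y^j)$ with its entries of absolute value below $m^{-5}$ deleted. Let $y^{j+1}\in\mathcal K$ be within $m^{-6}$ of the projection of $y^j-\eta F^j$ onto $\mathcal K$. For every $w\in\mathcal K$,

$$\|y^{j+1}-w\|^2\le\|y^j-w\|^2-2\eta(F^j)^T(y^j-w)+\eta^2m^6+O(m^{-4}).$$

Summation gives $\frac1k\sum_j(F^j)^T(y^j-w)\le O(m^{3/2})$, which implies (7).

Each $F^j$ has at most $m^{16}$ nonzero entries. Projection onto $\mathcal K$ creates no new ones outside the support of $\bar y$. Thus $w$ and all the $y^j$ are supported on a common set of at most $m^{24}$ indices. It follows that $Z$ has at most $m^{49}$ nonzero entries, and that each projection costs $O(m^{97})$ operations. There are at most $m^8$ projections in total.

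When the procedure stops, we maximize $\min_{w\in\mathcal B}\sum_r\lambda_r\tilde\ell_r(w)$ over the simplex of weights $\lambda$. By Lemma 3.3 we find weights for which this value is at least $-8\delta$. The same combination of the stored pairs has a cut that is at least $-8\delta-1$ on $\mathcal B$, so it is good. □

**Theorem 3.6.** *Let $\mathcal L$ be monotone and $G$-localized, with $m=G^{31}\le\sqrt N$. From a feasible point satisfying (3), one can find, with probability at least $1-p$, a feasible point with $v^+\ge\frac12e$ and $\|v^+-e\|\le m/4$. Up to powers of $\ln(N/p)$, this takes $m/G$ solves and $Nm/G+m^{110}$ further operations.*

*Proof.* Lemma 3.2 uses $\tau^{-2}=m/G$ solves, up to logarithmic factors. The procedure uses two solves per regular stage, two per index of $H$, and one per rejection. By Lemma 3.3, applied with $a=Gm$, and Lemma 3.4, these total $O(mG^{-1}\ln^3m)$. Lemmas 3.5 and 3.1 complete the proof. □

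### 3.2 Proof of Proposition 2.1

Take $G=\lceil N^\gamma\rceil$, so that $m^{110}=G^{3410}\le N$. The starting point satisfies (3). Apply Theorem 3.6, and then divide $\mu$ by $(1+\kappa)^2$, where $\kappa=m/(2\sqrt N)$. The new vector $(1+\kappa)v^+$ satisfies (3) again, because

$$\|(1+\kappa)v^+-e\|\le\frac m2+\kappa\sqrt N=m.$$

Every iterate has $x^Ts=\mu\|v\|^2\le4N\mu$. Hence $O(\sqrt N\,m^{-1}\ln\frac1\varepsilon)$ repetitions suffice. Choose $p$ so that their failure probabilities sum to at most $1/N$, and abort any repetition that exceeds its budget. Multiplying the bounds of Theorem 3.6 by the number of repetitions proves the claim. □

### 3.3 Proof of Proposition 2.2

Suppose first that no row of $B$ has two nonzero entries of the same sign. We show that $\big\|\,|Q|\,\big\|\le3(1+\ln n)^2$, following the elimination scheme of [16].

By appending the rows of $\eta I$ and letting $\eta\to0$, we may assume that $L=B^TB$ is positive definite. It is a Z-matrix, so it and its principal submatrices have nonnegative inverses. Scaling the columns of $B$ by the positive vector $L^{-1}e$ does not change $Q$. We may therefore also assume that $Le\ge0$.

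Let $S$ be a set of $k$ columns. For $j\in S$, let $h^j$ agree with the $j$-th unit vector on $S$ and satisfy $(Lh^j)_l=0$ for $l\notin S$. Nonnegativity of the inverses, together with $Le\ge0$, gives $h^j\ge0$ and $\sum_{j\in S}h^j\le e$. Let $\bar h^j_i$ be the maximum of $h^j$ over the support of row $i$, or zero for a zero row. Then $\sum_{j\in S}\bar h_i^j\le2$.

Fix $j$ and write $h=h^j$. We claim that

$$\sum_{i:\ \bar h_i\le\lambda}(Bh)_i^2\le\lambda\|Bh\|^2\quad\text{for }0<\lambda\le1. \tag{11}$$

Put $f=\min\{h,\lambda e\}$. The left-hand side of (11) is at most $f^TLf$. Wherever $h_l>\lambda$, we have $(Lf)_l\ge\lambda(Le)_l\ge0$. Thus $(h-f)^TLf\ge0$, and

$$f^TLf\le f^TLh=\lambda(Lh)_j=\lambda h^TLh.$$

This proves (11). It follows that the unit vector $g^j=Bh^j/\|Bh^j\|$ satisfies

$$\sum_i\frac{(g_i^j)^2}{\bar h_i^j+1/k}\le\int_0^\infty\frac{\min\{\lambda,1\}}{(\lambda+1/k)^2}\,d\lambda=\ln(1+k).$$

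Let $w\ge0$ be a unit vector. By the Cauchy-Schwarz inequality,

$$\sum_{j\in S}\big(w^T|g^j|\big)^2\le\ln(1+k)\sum_{j\in S}\sum_iw_i^2\Big(\bar h_i^j+\frac1k\Big)\le3\ln(1+k).$$

Start with all columns in $S$. Repeatedly choose the index $j$ with the smallest term in the left-hand sum, record $g^j$, and remove $j$ from $S$. Each recorded vector is orthogonal to the columns removed earlier, and these span the vectors recorded earlier. So the recorded vectors form an orthonormal basis of the range of $B$, and

$$w^T|Q|w\le\sum_{k=1}^n\frac{3\ln(1+k)}k\le3(1+\ln n)^2.$$

Since $|Q|$ is symmetric and nonnegative, this bounds its norm.

For general signs we use the standard double cover [9]. Write $B=B_1+B_2$, where $B_2$ contains one of the two entries of each row whose nonzero entries have the same sign. The matrix

$$\hat B=\begin{pmatrix}B_1&-B_2\\-B_2&B_1\end{pmatrix}$$

has $2n$ columns and is of the type treated above. It maps $(h,-h)$ to $(Bh,-Bh)$, and it maps $(h,h)$ to a vector with two equal halves. Its projection $\hat Q$ therefore has equal diagonal blocks $Q_1$ and equal off-diagonal blocks $Q_2$, with $Q=Q_1-Q_2$. For a unit vector $w\ge0$,

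$$w^T|Q|w\le\tfrac12(w,w)^T|\hat Q|\,(w,w)\le3(1+\ln2n)^2.\qquad□$$

### 3.4 Proof of Proposition 2.3

We use the following result of Daitch and Spielman [7]; see also [1]. Suppose that $B$ has $N$ rows with at most two nonzero entries each, and that $B^TB$ is a Z-matrix with eigenvalues in $[1/\kappa,\kappa]$. Then a system with matrix $B^TB$ can be solved to relative residual $\xi$, with failure probability at most $\xi$, in $N\ln^{O(1)}(N\kappa/\xi)$ operations.

Write $A=A_1+A_2$, where $A_1$ and $A_2$ have at most one nonzero entry per row. Consider the problem

$$\begin{array}{ll}\min&c^Tx+Ke^T(p+p')\\ \text{subject to}&A_1^Tx-A_2^Tx'+p-p'=b-A_2^Tu,\\&x+x'=u,\qquad x,x',p,p'\ge0.\end{array} \tag{12}$$

It has at most $6N$ variables, and each occurs in at most two equations. With dual variables $y$ and $t$, the dual slacks are

$$s'=A_2y-t,\qquad s=c-Ay+s',\qquad Ke-y,\qquad Ke+y.$$

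The dual objective is $b^Ty-u^Ts'$. At a feasible point we have $s'\ge(Ay-c)_+$ and $p+p'\ge|A^Tx-b|$. So the gap of $(x,y)$ in (2) is at most the gap in (12).

Let $r=b-A^Tu/2$. We start from

$$x=x'=\frac u2,\qquad p=\frac{\mu^0}Ke+r_+,\qquad p'=\frac{\mu^0}Ke+(-r)_+,\qquad y=0,\qquad s_i'=\frac{2\mu^0}{u_i}.$$

Each complementary product differs from $\mu^0$ by at most $2NU^3$. A value $\mu^0=(NU)^{O(1)}$ therefore meets the centering assumption of Proposition 2.1.

Let $B$ be the transposed constraint matrix of (12), multiplied by $D$ from the left. Then $M_D=I-2Q$, where $Q$ projects onto the range of $B$. By Proposition 2.2 the problem is $O(\ln^2N)$-localized. Hence Proposition 2.1 reduces the gap to $\varepsilon$ with $N^{1/2-\gamma}\ln^{O(1)}(NU/\varepsilon)$ solves.

It remains to implement a solve. Let $(\mathbf x,\mathbf s)$ denote a complete primal-dual iterate. Monotonicity gives

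$$\mathbf x^T\mathbf s^0+\mathbf s^T\mathbf x^0\le\mathbf x^T\mathbf s+(\mathbf x^0)^T\mathbf s^0.$$

This bounds all coordinates from above, and $\mathbf x\mathbf s\ge\mu e/4$ then bounds them from below. So the entries of $D$ and their inverses are at most $(NU/\varepsilon)^{O(1)}$.

The rows of $B$ belonging to $p$ and $x'$ form a nonsingular triangular matrix. Its inverse has norm $(NU/\varepsilon)^{O(1)}$, and the same holds for the corresponding rows of the double cover $\hat B$. Thus [7] applies to $\hat B^T\hat B$ with $\kappa=(NU/\varepsilon)^{O(1)}$. On vectors of the form $(h,-h)$, this matrix acts as $B^TB$.

Compute $h\approx(B^TB)^{-1}B^Tf$, and put $D\Delta\mathbf s=Bh$ and $D^{-1}\Delta\mathbf x=f-Bh$. Then adjust first the $x'$-part and then the $p$-part of $\Delta\mathbf x$, so that the homogeneous equations of (12) hold exactly. For a suitable $\xi=(NU/\varepsilon)^{-O(1)}$, the result is a solve. It costs $N\ln^{O(1)}(NU/\varepsilon)$ operations, which proves the claim. □

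### 3.5 Proof of Proposition 2.5

Use the complementary pairs $(x,s)$ and $(x',s')$, subject to

$$x+x'=u,\qquad s-s'=Lx+q.$$

The matrix $L+L^T$ is symmetric and diagonally dominant with nonnegative diagonal, so this system is monotone. At a feasible point,

$$(Lx+q)^T(x-\xi)\le x^Ts+x'^Ts'\quad\text{for all }0\le\xi\le u.$$

The choice $x=x'=u/2$ and $s_i'=2\mu^0/u_i$ meets the centering assumption for a suitable $\mu^0=(NU)^{O(1)}$.

Write $D=\operatorname{diag}(D_1,D_2)$, and let $C$ be the $2N\times N$ matrix with blocks $D_1^{-1}$ and $-D_2^{-1}$. The matrix $\Omega=C^TC=|C|^T|C|$ is diagonal and positive. System (1) reduces to $(\Omega+L)\Delta x=C^Tf$, and

$$M_D=2C(\Omega+L)^{-1}C^T-I.$$

As $\Omega+L$ is a strictly diagonally dominant Z-matrix, its inverse is nonnegative. Consequently

$$\big\|\,|M_D|\,\big\|\le1+2\big\|\Omega^{1/2}(\Omega+L)^{-1}\Omega^{1/2}\big\|\le3,$$

where the last inequality uses $L+L^T\succeq0$. So Proposition 2.1 applies.

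As in Section 3.4, the entries of $D$ and their inverses are at most $(NU/\varepsilon)^{O(1)}$. The matrix $\Omega+L$ and its transpose are principal submatrices of Laplacians of Eulerian graphs with one more vertex. By the theorem of Cohen et al. [6], an Eulerian Laplacian system with $O(\nu)$ nonzero entries and condition number $\kappa$ can be solved to relative error $\xi$, with high probability, in $\nu\ln^{O(1)}(N\kappa/\xi)$ operations. The residual can be checked, so repetition makes failures negligible.

This gives products with $M_D^T$, and an accurate $\Delta x$ in (1). Put $\Delta x'=-\Delta x$, read $\Delta s'$ from the second block of (1), and put $\Delta s=\Delta s'+L\Delta x$. The result lies exactly in $\mathcal L$. A solve therefore costs $\nu\ln^{O(1)}(NU/\varepsilon)$ operations, and the claim follows. □
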